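# Polylogarithmic complexity from adaptive long stepsizes for cyclically quasimonotone equilibrium problems in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much the subgradient extragradient method can gain from stepsizes that are allowed to grow. We consider equilibrium problems in $\mathbb R^d$ that have a Minty solution and whose bifunction is cyclically quasimonotone, of Lipschitz type and convex in its second variable. We give an adaptive rule that changes only the length of each step and reaches residual $\varepsilon$ in $O(\log^d(1/\varepsilon))$ iterations. No strong monotonicity, error bound or growth condition is assumed. The same rule gives the same bound for gradient descent on every convex function with a Lipschitz gradient and a minimizer. For gradient descent, the exponent $d$ is optimal among deterministic rules that use only gradients and keep the iterates bounded. The constants depend on $d$ and are very large.

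**Keywords** Equilibrium problem · Subgradient extragradient method · Adaptive stepsize · Gradient descent · Self-contracted curve · Complexity

**Mathematics Subject Classification (2020)** 90C33 · 90C25 · 65K15 · 90C60

## 1 Introduction

Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$. The equilibrium problem is
$$\text{find }\bar x\in C\text{ such that }f(\bar x,v)\ge0\quad\forall v\in C.\tag{1}$$
We work under the following conditions.

**(C1)** $f$ is cyclically quasimonotone on $C$: if $x_1,\dots,x_m\in C$ and $x_{m+1}=x_1$, then $\min_i f(x_i,x_{i+1})\le0$.

**(C2)** $f(x,x)=0$ and $f(x,\cdot)$ is convex for every $x$.

**(C3)** There is $c>0$ with $f(x,y)+f(y,z)\ge f(x,z)-c\|x-y\|^2-c\|y-z\|^2$ for all $x,y,z$.

**(C4)** There is a Minty solution, that is, a point $x^*\in C$ with $f(y,x^*)\le0$ for all $y\in C$.

Condition (C1) is the bifunction form of a notion studied in [5]. It holds whenever some function $\Phi$ on $C$ satisfies
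$$f(x,y)>0\ \Longrightarrow\ \Phi(y)>\Phi(x),\tag{2}$$
and then every minimizer of $\Phi$ satisfies (C4). This covers convex and quasiconvex minimization and the Nash–Cournot model in Section 6. It does not cover all monotone problems.

The subgradient extragradient method [3, 17] associates with a point $x$ and a stepsize $\lambda>0$ the points
$$y=\operatorname*{argmin}_{v\in C}\Big\{\lambda f(x,v)+\tfrac12\|v-x\|^2\Big\},\qquad z=\operatorname*{argmin}_{v\in T}\Big\{\lambda f(y,v)+\tfrac12\|v-x\|^2\Big\}.\tag{3}$$
Here $T=\{v:\langle x-\lambda\xi-y,v-y\rangle\le0\}\supset C$, where $\xi\in\partial_2f(x,y)$ is chosen with $x-\lambda\xi-y\in N_C(y)$.

Anh, Thuong and Vinh [2], building on a stepsize for gradient descent [10], proposed a version of (3) whose stepsizes increase after finitely many iterations. They also considered the relaxed update $x+\alpha(z-x)$ and sought to enlarge the admissible range of $\alpha<1$. Their growth factors have a finite product, so the stepsizes remain bounded. With bounded stepsizes, even a one-dimensional problem can take a number of iterations of order $1/\varepsilon$ (Example 6.2).

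Other rules let the stepsize follow local Lipschitz estimates [11, 14, 15]. Predetermined long steps improve the polynomial rate of gradient descent [1, 9], and that of the extragradient method on biaffine problems [16]. The closest result we know is due to Davis, Drusvyatskiy and Jiang [6]. They obtain local, nearly linear convergence of gradient descent by mixing short steps with Polyak steps, for possibly nonconvex functions with fourth-order growth. This leaves the following question.

> **Question.** *If only the length of each step may be chosen, how fast can these methods be without any growth condition?*

In fixed dimension, the answer is faster than every power of the iteration count.

- Under (C1)–(C4), an adaptive choice of the factors $\alpha_k\ge1$ in $x^{k+1}=x^k+\alpha_k(z^k-x^k)$ gives $\|x^k-z^k\|\le\varepsilon$ within $O(\log^d(1/\varepsilon))$ iterations (Theorem 3.1). The method needs no knowledge of $\varepsilon$, $c$ or the distance to a solution.
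- The same bound holds for gradient descent on convex functions with a Lipschitz gradient and a minimizer, and for its proximal version (Theorem 5.1).
- Every deterministic stepsize rule for gradient descent that uses only gradients and keeps the iterates bounded needs $\Omega(\log^d(1/\varepsilon))$ iterations on some such function (Theorem 4.1).

Cutting-plane methods converge linearly in fixed dimension [13], but they choose their query points freely. Here each step follows the current gradient or extragradient direction, and the long steps are never tested or rejected. Our constants grow very fast with $d$, so the results describe what stepsizes can achieve rather than a practical method.

Several ingredients have a history. Alternating short and long steps goes back to the ravine method, which also inspired [6]. Nested schemes of this kind occur in stiff integration [7], and geometrically decreasing step lengths in subgradient methods [8]. Lemma 3.2 is a perturbed form of the length bound for self-contracted curves [4, 12].

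Section 2 contains three preliminary lemmas. The algorithm is analysed in Section 3, and the lower bound is proved in Section 4. Section 5 treats minimization and variational inequalities, and Section 6 gives examples.

## 2 Preliminaries

The norm is Euclidean, and $P_F$ is the orthogonal projection onto a subspace $F$.

**Lemma 2.1** *Under (C1), every nonempty finite family $(y^i)_{i\in I}$ in $C$ has a member $y^m$ with $f(y^i,y^m)\le0$ for all $i\in I$.*

*Proof* Otherwise each $m\in I$ has an index $i(m)$ with $f(y^{i(m)},y^m)>0$. The map $m\mapsto i(m)$ has a cycle. Traversed backwards, this cycle contradicts (C1). □

**Lemma 2.2** *Assume (C2), and let $0<q\le1/8$. Let $y,z$ be given by (3), put $r=\|x-z\|$, and suppose that*
$$\lambda\big(f(x,z)-f(x,y)-f(y,z)\big)\le\tfrac{q^2}{4}\big(\|x-y\|^2+\|y-z\|^2\big).\tag{4}$$
*Then:*

(i) $\|y-z\|\le qr$;

(ii) $\lambda f(y,v)\ge\langle x-z,v-y\rangle-q^2r^2$ *for all* $v\in C$;

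(iii) $\langle x-z,x-v\rangle\ge\frac34r^2$ *for all* $v\in C$ *with* $f(y,v)\le0$.

*Proof* Put $\mu=q^2/4$. Since $z\in T$,
$$\lambda(f(x,z)-f(x,y))\ge\lambda\langle\xi,z-y\rangle\ge\langle x-y,z-y\rangle .$$
For $v\in C\subset T$, optimality of $z$ gives $\lambda(f(y,v)-f(y,z))\ge\langle x-z,v-z\rangle$. Combining these inequalities with (4), we obtain
$$\lambda f(y,v)\ge\langle x-z,v-y\rangle+(1-\mu)\|z-y\|^2-\mu\|x-y\|^2 .$$
Taking $v=y$ gives $(1-\mu)\|z-y\|^2\le\mu\|x-y\|^2$. As $\mu\le1/10$, we get $\|z-y\|\le\|x-y\|/3$, and hence $\|x-y\|\le3r/2$. Assertions (i) and (ii) follow.

If $f(y,v)\le0$, then
$$\langle x-z,x-v\rangle=\langle x-z,x-y\rangle-\langle x-z,v-y\rangle\ge(1-q-q^2)r^2,$$
which proves (iii). □

**Lemma 2.3** *Let $\dim F=j\ge1$, and let $w_1,\dots,w_j\in F$ have norm at most one. Suppose that the product of the distances from $w_i$ to $\operatorname{span}(w_1,\dots,w_{i-1})$, $1\le i\le j$, is at least $2\gamma$. Then $\sum_i|\langle w_i,w\rangle|\ge\gamma\|w\|$ for all $w\in F$.*

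*Proof* In an orthonormal basis of $F$, the matrix with rows $w_i$ has determinant of modulus at least $2\gamma$. The squares of its singular values sum to at most $j$. By the arithmetic–geometric mean inequality, the product of the largest $j-1$ singular values is at most $\sqrt e<2$. So the smallest is at least $\gamma$. □

## 3 Algorithm and its convergence

In a narrow valley, most directions point across the valley, and long steps along them achieve little. Our rule uses shorter steps to reach a point whose direction is transversal to those already tried, and takes a long step there. Finding such a point is a similar problem with one dimension fewer.

All the following constants depend only on $d$. Put
$$\Gamma=8(9\sqrt d)^{d+1},\qquad\sigma=\frac1{32d\Gamma},\qquad\eta_0=\frac12,\qquad\Lambda_0=1 .$$
For $j=1,\dots,d$, define successively
$$\gamma_j=\frac12\prod_{i<j}\frac{\eta_i}2,\qquad M_j=\frac{64}{\gamma_j},\qquad N_j=\Big\lceil\frac{9dM_j^2}{\sigma^2}\Big\rceil,\qquad E_j=5dN_j\Lambda_{j-1},$$
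$$\theta_j=\frac{\sigma^2}{9E_j},\qquad\eta_j=\frac1{8\Gamma E_j},\qquad B_j=\frac{5d}{\gamma_j},\qquad\Lambda_j=3\Gamma B_jE_j .$$
Finally, put $q=\sigma/(3E_d)$. The sequences $E_j$ and $\Lambda_j$ increase, and
$$\gamma_j\le\tfrac18,\qquad d\eta_j\le\gamma_j/16,\qquad\eta_j\le\eta_i/2\quad(i<j).\tag{5}$$

At each iterate $x^k$, the method supplies a unit vector $u^k$, called its *direction*. The procedure below then chooses a length $h_k>0$.

---

**Procedure** $\mathrm{Search}(F,\rho)$, for a subspace $F$ of dimension $j$ and a radius $\rho>0$

The call ends at the first iterate, including the initial one, at which $\operatorname{dist}(u^k,F)>\eta_j$. Until then, it performs consecutive *phases*.

A phase starts at the current iterate $x^a$ and consists of $N_j$ *rounds*. In each round, put $F_0=\{0\}$ and, for $i=1,\dots,j$:

1. Call $\mathrm{Search}(F_{i-1},\theta_j\rho)$.
2. At the iterate $x^k$ where that call ends, put $F_i=F_{i-1}+\mathbb R\,P_Fu^k$ and make one step with $h_k=M_j\rho/N_j$.

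As soon as $\|x^k-x^a\|\ge\rho$, the phase ends and is called *moving*. The next phase keeps the radius $\rho$.

If all rounds are completed without this happening, the phase is called *stalled*. The next phase has radius $\rho/2$.

Ending a call or a phase also ends all calls nested in it. At each iterate, the tests are made from the outermost call inwards, before a step is taken.

---

We call $j$ the *level* of the call. The steps in item 2 are its *own steps*. Every step taken during the call, including the nested ones, satisfies
$$\operatorname{dist}(u^k,F)\le\eta_j .\tag{6}$$
At the $i$-th own step of a round, (5) and (6) give
$$\operatorname{dist}(P_Fu^k,F_{i-1})\ge\eta_{i-1}-\eta_j\ge\eta_{i-1}/2 .\tag{7}$$
Thus $\dim F_i=i$, and nested calls have smaller levels. A call of level $0$ ends immediately, while a call with $F=\mathbb R^d$ never ends. The procedure therefore produces $h_k$ after finitely many operations at every iterate.

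---

**Algorithm 3.1** (Subgradient extragradient method with adaptive long steps)

**Step 0.** Choose $x^0\in\mathbb R^d$ and $\bar\lambda,\rho_0>0$. Set $\lambda=\bar\lambda$ and $k=0$. The lengths $h_k$ are supplied by a single call of $\mathrm{Search}(\mathbb R^d,\rho_0)$.

**Step 1.** Compute $y^k,z^k$ from $x^k$ by (3). If (4) fails, halve $\lambda$ and repeat this step. Otherwise put $\lambda_k=\lambda$.

**Step 2.** Put $r_k=\|x^k-z^k\|$, and stop if $r_k=0$. Otherwise let $u^k=(x^k-z^k)/r_k$, obtain $h_k$, and set
$$x^{k+1}=x^k+\alpha_k(z^k-x^k),\qquad\alpha_k=\max\{1,h_k/r_k\}.\tag{8}$$
Increase $k$ by one and return to Step 1.

---

By (C3), the test (4) holds whenever $\lambda\le q^2/(4c)$. Hence
$$\lambda_k\ge\lambda_{\min}:=\min\{\bar\lambda,\ q^2/(8c)\},$$
and the whole run contains at most $\log_2(\bar\lambda/\lambda_{\min})$ halvings.

Put $V_k=\{v\in C:f(y^k,v)\le0\}$. Lemmas 2.1 and 2.2 and condition (C4) give the following properties.

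**(P1)** $\|y^k-z^k\|\le qr_k$.

**(P2)** $t_k(v):=\langle u^k,x^k-v\rangle\ge\frac34r_k$ for all $v\in V_k$.

**(P3)** Every nonempty finite set $I$ of indices contains an $m$ with $y^m\in\bigcap_{k\in I}V_k$.

**(P4)** $x^*\in V_k$ for all $k$.

Until the end of Proposition 3.1, we use only these properties, the update (8) and the procedure.

Let $s_k=\|x^{k+1}-x^k\|=\max\{h_k,r_k\}$. For $a<b$, define the *defect*
$$e(a,b)=\Big(\sum_{a\le k<b}(h_k+qs_k)^2\Big)^{1/2}.$$
It is subadditive over consecutive intervals.

**Lemma 3.1** *For $v\in V_k$,*
$$\|x^{k+1}-v\|^2\le\|x^k-v\|^2-\tfrac12h_kt_k(v)+h_k^2 .\tag{9}$$
*Moreover, for $a<b$ there is $v\in\bigcap_{a\le k<b}V_k$ with $\|x^b-v\|\le e(a,b)$.*

We call such a point $v$ a *target* for $[a,b]$.

*Proof* We have $\|x^{k+1}-v\|^2=\|x^k-v\|^2-2s_kt_k(v)+s_k^2$. If $s_k=h_k$, then (9) follows from $t_k(v)\ge0$. If $s_k=r_k\ge h_k$, it follows from $s_k^2\le\frac43s_kt_k(v)$.

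Now take $v=y^m$ from (P3), with $I=\{a,\dots,b-1\}$. By (P1),
$$\|x^{m+1}-v\|\le s_m-r_m+qr_m\le h_m+qs_m .$$
Applying (9) for $m<k<b$ proves the second assertion. □

The next lemma shows that a trajectory with small defect cannot make long detours.

**Lemma 3.2** *Let $a_0<\dots<a_n$, $p_i=x^{a_i}$ and $D_i=\|p_i-p_{i-1}\|$. If $e(a_{i-1},a_i)\le\sigma D_i$ for every $i$, then*
$$\sum_{i=1}^nD_i\le\Gamma\|p_n-p_0\| .$$

*Proof* We use induction on $n$, the case $n=1$ being clear. Let $n\ge2$, and write $S=\sum_iD_i$ and $\Delta=\operatorname{diam}\{p_i\}$.

The induction hypothesis gives $S\le\Gamma\|p_{n-1}-p_0\|+D_n\le2\Gamma\Delta$. Thus $e:=e(a_0,a_n)\le\Delta/16$. If $v$ is a target for $[a_0,a_n]$, then (9) gives
$$\|p_i-v\|\le\|p_0-v\|+e\le\|p_0-p_n\|+2e .$$
It follows that
$$\Delta\le4\|p_n-p_0\|,\qquad S\le8\Gamma\|p_n-p_0\| .\tag{10}$$
Put $\zeta=8\Gamma\sigma=1/(4d)$. By (10) and the induction hypothesis for shorter chains,
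$$e(a_i,a_l)\le\zeta\|p_l-p_i\|\qquad(i<l).$$
In particular, the points $p_i$ are distinct.

Let $i<l\le m$, and let $v$ be a target for $[a_i,a_m]$. Then $\|v-p_m\|\le\zeta\|p_m-p_i\|$. Summing (9) from $a_i$ to $a_l-1$ gives
$$2\langle v-p_i,p_l-p_i\rangle\ge(1-\zeta^2)\|p_l-p_i\|^2 .$$
Consequently,
$$\|p_m-p_i\|\ge\tfrac14\|p_l-p_i\|,\qquad\langle p_m-p_i,p_l-p_i\rangle\ge-\zeta\|p_m-p_i\|\,\|p_l-p_i\| .\tag{11}$$

Fix $i<n$, and let $w$ be the point of least norm in the convex hull of the unit vectors $(p_m-p_i)/\|p_m-p_i\|$, $m>i$. By Carathéodory's theorem and (11),
$$\|w\|^2\ge\frac1{d+1}-\zeta\ge\frac1{4d}.$$
Each of these unit vectors therefore has inner product at least $\|w\|\ge1/(2\sqrt d)$ with $w/\|w\|$.

Fix a net $\mathcal N$ of the unit sphere with mesh $1/(4\sqrt d)$ and at most $(9\sqrt d)^d$ elements. Approximating $w/\|w\|$ and using (11), we find $\nu_i\in\mathcal N$ with
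$$\langle p_m-p_i,\nu_i\rangle\ge\frac{\|p_m-p_i\|}{4\sqrt d}\ge\frac{D_{i+1}}{16\sqrt d}\qquad(m>i).$$
For a given $\nu\in\mathcal N$, apply this to each $i$ with $\nu_i=\nu$. Take for $m$ the next such index, or $n$ if there is none. The sum telescopes and gives $\sum_{\nu_i=\nu}D_{i+1}\le16\sqrt d\,\Delta$. Summing over $\mathcal N$ and using (10) proves the lemma. □

A *run* of a call is a finite initial segment of the steps taken during that call. Its *length* is $\sum s_k$, and its *diameter* is that of the iterates it visits. Its last phase may be unfinished, that is, neither moving nor stalled.

A phase of radius $\rho$ that occupies $[a,b]$ has *size*
$$D=\max\{\rho,\|x^b-x^a\|\}.$$
All its iterates lie within distance $D$ of $x^a$. The size of a moving phase is its displacement. The size of any other phase is its radius.

**Lemma 3.3** *Consider a run of a call of level $j\ge1$.*

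(i) *A phase of size $D$ has length at most $E_jD$ and defect at most $\sigma D$.*

(ii) *If a stalled phase of radius $\rho$ is followed by consecutive moving phases, their sizes sum to at most $\Gamma B_j\rho$.*

(iii) *If the initial radius is $\rho$ and the run has diameter $\Delta$, its length is at most $\Lambda_j(\rho+\Delta)$.*

*Proof* We use induction on $j$. Assertion (iii) holds at level $0$, where no step is taken.

(i) A phase of radius $\rho$ has at most $dN_j$ own steps, each of length at most $2D$. It also has at most $dN_j$ nested calls of smaller level. By induction, each of them has length at most $\Lambda_{j-1}(\theta_j\rho+2D)$. The total is at most $5dN_j\Lambda_{j-1}D=E_jD$.

Every $h_k$ chosen during a call is at most the initial radius of that call, and $h_k\le s_k$. The nested steps therefore satisfy $\sum h_k^2\le\theta_j\rho E_jD$. The own steps satisfy $\sum h_k^2\le dM_j^2\rho^2/N_j$. By the triangle inequality, the defect is at most
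$$\Big(M_j\sqrt{d/N_j}+\sqrt{\theta_jE_j}+qE_j\Big)D\le\sigma D .$$

(ii) Let the stalled phase occupy $[a,b]$ and the moving phases $[b,b']$. Let $S$ be the sum of the sizes of the moving phases, and put $X=\|x^{b'}-x^b\|$. By (i) and Lemma 3.2, $S\le\Gamma X$. By (i) and (6),
$$\operatorname{dist}(x^b-x^{b'},F)\le\eta_jE_jS\le X/8 .$$
Let $v$ be a target for $[a,b']$, and put $w=x^a-v$. We have $\|x^{b'}-v\|\le\sigma(\rho+S)\le\rho+X/32$ and $\|x^a-x^b\|<\rho$. Hence
$$\|P_Fw\|\ge\tfrac34X-2\rho,\qquad\|w\|\le2X+2\rho .\tag{12}$$

The point $v$ belongs to $V_k$ at every step of the stalled phase. Summing (9) over that phase and discarding the terms $t_k(v)\ge0$ of the nested steps, we get
$$\frac{M_j\rho}{2N_j}\sum_{\text{own steps}}t_k(v)\le\|x^a-v\|^2-\|x^b-v\|^2+\sigma^2\rho^2\le2\rho\|w\|+\rho^2 .$$
So one of the $N_j$ rounds has own steps $k_1,\dots,k_j$ with
$$\sum_{i=1}^jt_{k_i}(v)\le\frac{4\|w\|+2\rho}{M_j}.$$
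For each of these steps, $\|x^{k_i}-x^a\|<\rho$ and $t_{k_i}(v)\ge0$. Together with (6), this gives
$$|\langle P_Fu^{k_i},P_Fw\rangle|\le t_{k_i}(v)+\rho+\eta_j\|w\| .$$
By (7), Lemma 2.3 applies to the vectors $P_Fu^{k_i}$ with $\gamma=\gamma_j$. Using (5), we obtain
$$\gamma_j\|P_Fw\|\le\Big(\frac4{M_j}+d\eta_j\Big)\|w\|+2d\rho\le\frac{\gamma_j}8\|w\|+2d\rho .$$
Substituting (12) yields $X\le\frac92\rho+4d\rho/\gamma_j\le B_j\rho$. Thus $S\le\Gamma B_j\rho$.

(iii) By Lemma 3.2, the moving phases before the first stalled phase have total size at most $\Gamma\Delta$. The stalled phases have radii $\rho,\rho/2,\dots$. By (ii), they and the moving phases after them have total size at most $2(1+\Gamma B_j)\rho$. An unfinished phase adds at most $\rho$. The sum of all sizes is therefore at most $3\Gamma B_j(\rho+\Delta)$, and (i) completes the proof. □

**Proposition 3.1** *There is a constant $K$, depending only on $d$, with the following property. Suppose that (8) and (P1)–(P4) hold, with $h_k$ supplied by $\mathrm{Search}(\mathbb R^d,\rho_0)$. Put $R=\|x^0-x^*\|$. Then*
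$$\sum_k\|x^{k+1}-x^k\|\le K(R+\rho_0).\tag{13}$$
*For every $\varepsilon>0$, some index*
$$k\le K\Big(1+\frac R{\rho_0}\Big)\Big(2+\log_2\Big(1+\frac{\rho_0}\varepsilon\Big)\Big)^d\tag{14}$$
*satisfies $r_k\le\varepsilon$.*

*Proof* Consider a run of the outermost call, with diameter $\Delta$. By (9), (P4) and Lemma 3.3(iii), its iterates satisfy
$$\|x^k-x^*\|^2\le R^2+\sum_ih_i^2\le R^2+\rho_0\Lambda_d(\rho_0+\Delta).$$
Hence $\Delta^2\le4R^2+4\Lambda_d\rho_0(\rho_0+\Delta)$, and so
$$\Delta\le2R+6\Lambda_d\rho_0 .\tag{15}$$
Lemma 3.3(iii) now gives (13).

Put $\ell=2+\log_2(1+\rho_0/\varepsilon)$, $G_0=1$ and $G_j=15d\Gamma B_jN_jG_{j-1}/\theta_j$. Consider a run of level $j$, with initial radius $\rho\le\rho_0$ and diameter $\Delta$, in which every step has $r_k>\varepsilon$. We claim that its number of steps is at most
$$G_j(1+\Delta/\rho)\,\ell^j .\tag{16}$$
This is clear for $j=0$. Let $j\ge1$, and assume the claim at smaller levels.

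Every step has length greater than $\varepsilon$, so a stalled phase has radius greater than $\varepsilon/2$. There are thus at most $\ell$ stalled phases. By Lemma 3.3(ii), each is followed by at most $2\Gamma B_j$ consecutive moving phases. At most $\Gamma\Delta/\rho$ moving phases precede the first stalled one. Allowing for an unfinished phase, the number of phases is at most $3\Gamma B_j(1+\Delta/\rho)\ell$.

Remove the last step from a phase of radius $\rho'$. What remains has diameter at most $2\rho'$, and its nested calls have initial radius $\theta_j\rho'$. By induction, the phase has at most
$$1+dN_j\big(1+G_{j-1}(1+2/\theta_j)\ell^{j-1}\big)\le5dN_jG_{j-1}\ell^{j-1}/\theta_j$$
steps. Multiplying the two bounds proves (16). Taking $j=d$ and using (15) gives (14). □

**Theorem 3.1** *Assume (C1)–(C4), and let $R=\|x^0-x^*\|$. The iterates of Algorithm 3.1 satisfy (13). For every $\varepsilon>0$, there is an index $k$ satisfying (14) such that $\|x^k-z^k\|\le\varepsilon$ and*
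$$f(y^k,v)\ge-\frac{\varepsilon\|v-y^k\|+\varepsilon^2}{\lambda_{\min}}\qquad\forall v\in C .$$
*If the algorithm stops, it stops at a solution of (1). If it does not stop and each $f(\cdot,v)$ is upper semicontinuous on $C$, then $(x^k)$ converges to a solution.*

*Proof* The estimates follow from Proposition 3.1 and Lemma 2.2(ii). If $r_k=0$, Lemma 2.2 shows that $x^k=y^k$ solves (1).

Otherwise, (13) shows that $x^k$ tends to some $\bar x$ and that $r_k\le s_k\to0$. By (P1), $y^k\to\bar x$, so $\bar x\in C$. Lemma 2.2(ii) gives $f(\bar x,v)\ge\limsup_kf(y^k,v)\ge0$ for all $v\in C$. □

**Remark 3.1** The bound implies $\min_{i\le k}r_i=O(\exp(-\kappa k^{1/d}))$, where $\kappa>0$ depends only on $d$ and $R/\rho_0$. The effective stepsizes $\alpha_k\lambda_k$ never fall below $\lambda_{\min}$, but they need not be monotone or bounded. The residuals need not be monotone either.

## 4 A matching lower bound

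Let $\mathcal F_d$ be the class of convex functions on $\mathbb R^d$ with a $1$-Lipschitz gradient and a minimizer in the unit ball. A *stepsize rule* generates
$$x^0=0,\qquad x^{k+1}=x^k-\tau_k\nabla\varphi(x^k),$$
where $\tau_k\in\mathbb R$ is a deterministic function of $\nabla\varphi(x^0),\dots,\nabla\varphi(x^k)$. The rule may depend on the required accuracy.

**Theorem 4.1** *For each $d\ge1$, there are $c_d,\varepsilon_d>0$ with the following property. For every $0<\varepsilon\le\varepsilon_d$ and every stepsize rule, there is $\varphi\in\mathcal F_d$ such that $\|\nabla\varphi(x^k)\|>\varepsilon$ whenever*
$$k\le c_d\log^d(1/\varepsilon)\qquad\text{and}\qquad\max_{i\le k}\|x^i\|\le\varepsilon^{-c_d}.$$

*Proof* We build nested valleys. The first $j-1$ coordinates can move appreciably only after the $j$-th has found the bottom of its valley. The position of that bottom is hidden afresh at each new location.

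*Step 1: the functions.* Let $n$ be large in terms of $d$, and put $N=n^d$, $B=2^n$ and $Q=8^n$. Starting from $P_0=\delta_0=1$, define
$$P_j=\frac{QP_{j-1}}{\delta_{j-1}},\qquad A_j=\frac{\delta_{j-1}^2}{QP_j},\qquad\delta_j=\frac{A_j}Q\qquad(1\le j\le d).$$
These are powers of $Q$ whose exponents depend only on $j$.

Write $x_{[j]}=(x_1,\dots,x_j)$. Let $\psi_j$ be the Huber function given by $\psi_j(0)=0$ and $\psi_j'(t)=\max\{-1,\min\{1,t/\delta_j\}\}$. Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on the ball of radius $1/4$ and to $0$ outside the ball of radius $1/2$. Consider
$$\Phi(x)=\tfrac12\|x\|^2+\sum_{j=1}^dP_j\,\psi_j\big(x_j-b_j(x_{[j-1]})\big).\tag{17}$$
Here $b_1$ is a constant in $[0,A_1]$. For $j\ge2$, $b_j$ is a finite sum of bumps $\beta\chi((\cdot-p)/\delta_{j-1})$, with heights $\beta\in[0,A_j]$ and centres $p$ more than $\delta_{j-1}$ apart.

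The bumps have disjoint supports, so $P_j\|\nabla b_j\|$ and $P_j\|\nabla^2b_j\|$ are $O(1/Q)$. Each $\psi_j$ is a supremum of affine functions with slopes in $[-1,1]$. Each term of the sum in (17) therefore becomes convex after adding $O(1/Q)\|x\|^2$. Hence $\Phi$ is convex for large $n$.

The gradient of $\Phi$ is $Q^m$-Lipschitz, with $m$ depending only on $d$. Also $\Phi(x)\ge\|x\|^2/2$ and $\Phi(0)\le d/Q\le1/2$. Thus $\varphi=Q^{-m}\Phi\in\mathcal F_d$.

Say that coordinate $j$ is *locked* at $x$ if $|x_j-b_j(x_{[j-1]})|\ge\delta_j$. If it is locked and $\|x\|\le B$, then
$$|\partial_j\Phi(x)|\ge P_j-B-1\ge P_j/2 .\tag{18}$$
For $j\ge2$, the first $j-1$ components of $\nabla\Phi(x)$ have norm at most $B+1+\sum_{i<j}P_i\le3P_{j-1}$. A gradient step from $x$ that ends in the ball of radius $B$ therefore changes $x_{[j-1]}$ by at most
$$12B\,P_{j-1}/P_j\le\delta_{j-1}/(4N).\tag{19}$$

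*Step 2: the adversary.* We answer the queries $x^0,\dots,x^{N-1}$, stopping earlier if an iterate leaves the ball of radius $B$.

For $j\ge1$, call a time $k$ *$j$-new* if $\|x^k_{[j]}-x^i_{[j]}\|>\delta_j$ for all $i<k$. Declare time $0$ to be the only $0$-new time. Every $(j-1)$-new time is $j$-new. Following a chain of earlier iterates shows that each $x^k_{[j]}$ is within $N\delta_j$ of $x^i_{[j]}$ for some $j$-new time $i\le k$.

At each $(j-1)$-new time $k$, we open a *$j$-episode*. We add to $b_j$ a bump centred at $p=x^k_{[j-1]}$, with an undetermined height $\beta\in I:=[0,A_j]$. For $j=1$, $\beta$ is the constant $b_1$. A new bump vanishes near all earlier iterates, so it does not affect earlier answers.

At each of the first $n-1$ times of the episode that are $j$-new, including the opening time, we shrink $I$. We replace it by the outer third that is farther from the current $j$-th coordinate. That coordinate then lies at distance at least $3^{-n}A_j$ from $I$. At the $n$-th $j$-new time, we close the episode and fix any $\beta\in I$.

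We claim that, at every time $k$ at which the episode is open,
$$\|x^k_{[j-1]}-p\|\le\delta_{j-1}/4,\qquad\operatorname{dist}(x^k_j,I)\ge\delta_j .\tag{20}$$
The first condition is void for $j=1$. By (20), coordinate $j$ is locked, and $\nabla\Phi(x^k)$ does not depend on the choice of $\beta\in I$. We answer with the corresponding value of $\nabla\varphi(x^k)$.

We prove (20) by induction on time, simultaneously for all $j$. The first inequality follows from (19) and the earlier locks. It also holds at the closing time. In particular, no other $j$-episode opens until after this one has closed.

For the second inequality, take a $j$-new time $i\le k$ with $\|x^k_{[j]}-x^i_{[j]}\|\le N\delta_j$. If $j\ge2$, then
$$\|x^i_{[j-1]}-p\|\le\delta_{j-1}/4+N\delta_j\le\delta_{j-1}.$$
The opening time is $(j-1)$-new, so $i$ cannot precede it. The same is trivially true for $j=1$. Thus $I$ was shrunk at time $i$, and
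$$\operatorname{dist}(x^k_j,I)\ge3^{-n}A_j-N\delta_j\ge\delta_j .$$
This proves (20). At the end, fix all remaining heights in their intervals. We obtain one function (17) that is consistent with every answer.

*Step 3: counting.* Suppose that no coordinate is locked at an answered time $k$. Then every episode opened so far has closed. The $j$-episodes occupy disjoint time intervals, and each contains $n$ times that are $j$-new. There is one $j$-episode for each $(j-1)$-new time. By induction on $j$, at least $n^j$ of the times $0,\dots,k$ are $j$-new. Hence $k+1\ge n^d$.

So, as long as $k\le n^d-2$ and the iterates remain in the ball of radius $2^n$, some coordinate is locked. By (18), $\|\nabla\varphi(x^k)\|>Q^{-m}$. Taking $n=\lfloor m^{-1}\log_8(1/\varepsilon)\rfloor$ proves the theorem. □

**Remark 4.1** We do not know whether this bound persists for rules that are randomized, use function values, or make arbitrarily large excursions.

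## 5 Application to minimization and variational inequalities

For convex minimization, the second subproblem in (3) is unnecessary. Let $\Phi=\varphi+g$ have a minimizer $x^*$. Assume that $\varphi:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and that $g$ is proper, convex and lower semicontinuous.

---

**Algorithm 5.1** (Proximal gradient method with adaptive long steps)

Fix $0<\lambda\le1/(2L)$. In Algorithm 3.1, replace Step 1 by
$$y^k=z^k=\operatorname{prox}_{\lambda g}\big(x^k-\lambda\nabla\varphi(x^k)\big).$$

---

For $g=0$, this is the gradient method $x^{k+1}=x^k-\alpha_k\lambda\nabla\varphi(x^k)$. It uses one gradient per iteration and no function values.

**Theorem 5.1** *Under these assumptions, the iterates of Algorithm 5.1 satisfy (13). For every $\varepsilon>0$, there is an index $k$ satisfying (14) such that $\|x^k-z^k\|\le\varepsilon$ and*
$$\Phi(z^k)-\Phi(x^*)\le\frac{\varepsilon}{\lambda}\big((K+1)(R+\rho_0)+2\varepsilon\big).$$
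*If $g=0$, then also $\|\nabla\varphi(x^k)\|\le\varepsilon/\lambda$.*

*Proof* Optimality of $z^k$, convexity of $\varphi$ and the descent lemma give, for all $v$,
$$\lambda\big(\Phi(v)-\Phi(z^k)\big)\ge\langle x^k-z^k,v-z^k\rangle-\tfrac14r_k^2 .\tag{21}$$
Put $V_k=\{v:\Phi(v)\le\Phi(z^k)\}$. Properties (P1) and (P4) are immediate, and (21) gives (P2). For (P3), choose $m\in I$ minimizing $\Phi(z^m)$. Proposition 3.1 now applies. The bound on the objective follows from (21) with $v=x^*$ and from (13). □

Take $g=0$, $\lambda=1/2$ and $\rho_0=1$. On $\mathcal F_d$, Algorithm 5.1 is then a stepsize rule whose iterates have norm at most $2K$. Together with Theorem 4.1, this determines the order of the complexity.

**Corollary 5.1** *Fix $d$ and $B\ge2K$. Among stepsize rules whose iterates have norm at most $B$ for every $\varphi\in\mathcal F_d$, the optimal worst-case number of iterations needed to reach $\|\nabla\varphi(x^k)\|\le\varepsilon$ is $\Theta(\log^d(1/\varepsilon))$ as $\varepsilon\to0$.*

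Algorithm 3.1 also covers variational inequalities that are not monotone.

**Corollary 5.2** *Let $A:\mathbb R^d\to\mathbb R^d$ be Lipschitz. Suppose that $A=a\nabla\varphi$ on $C$, where $a$ is a positive function and $\varphi$ is differentiable, quasiconvex and attains its minimum on $C$. Then all conclusions of Theorem 3.1 hold for $f(x,y)=\langle Ax,y-x\rangle$.*

*Proof* Quasiconvexity gives (2) with $\Phi=\varphi$, and hence (C1) and (C4). Condition (C2) and the continuity of $f$ are clear. Condition (C3) follows from $f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle$. □

## 6 Examples

**Example 6.1** (Nash–Cournot model) The bifunction of the electricity market model in [2, Example 6.1], with $d$ companies, can be written as
$$f(x,y)=\Phi(y)-\Phi(x)-\Big(\sum_i(y_i-x_i)\Big)^2,\qquad\Phi(x)=\Big(\sum_ix_i\Big)^2+\|x\|^2+\langle s,x\rangle+g(x).$$
Here $g$ is the convex production cost, $s$ is a fixed vector, and $C$ is a box. Implication (2) and condition (C2) hold, and (C3) holds with $c=d$. So Theorem 3.1 applies for every finite convex cost, smooth or not.

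**Example 6.2** (Bounded stepsizes are not enough) Let $d=1$, $x^0=0$ and $0<\varepsilon<1/4$. Put
$$Ax=\max\{-2\varepsilon,\min\{2\varepsilon,x-1\}\},$$
which is the derivative of a function in $\mathcal F_1$. A gradient or extragradient step with effective stepsize at most $\bar\tau$ has length at most $2\varepsilon\bar\tau$. Hence $|Ax^k|=2\varepsilon$ for all $k\le1/(4\varepsilon\bar\tau)$.

**Example 6.3** (Monotonicity cannot replace (C1)) Let $C=\mathbb R^2$ and $f(x,y)=\langle Ax,y-x\rangle$, where $A=2\varepsilon J$ and $J$ is the rotation through a right angle. This problem is monotone and satisfies (C2)–(C4).

For the point $z$ given by (3), the line through $x$ and $z$ has squared distance $\|x\|^2/(1+4\lambda^2\varepsilon^2)$ from the origin. Let $\|x^0\|=1$ and $\lambda_k\le\bar\lambda$. Whatever real factors $\alpha_k$ are used in $x^{k+1}=x^k+\alpha_k(z^k-x^k)$, we then have $\|Ax^k\|>\varepsilon$ for all $k\le1/(4\bar\lambda^2\varepsilon^2)$.

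## References

1. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math. Program. (2024)
2. Anh, P.K., Thuong, N.T., Vinh, N.T.: Convergence of subgradient extragradient methods with novel stepsizes for equilibrium problems in Hilbert spaces. Preprint
3. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
4. Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211–1239 (2015)
5. Daniilidis, A., Hadjisavvas, N.: On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity. J. Math. Anal. Appl. **237**, 30–42 (1999)
6. Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024)
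7. Gear, C.W., Kevrekidis, I.G.: Telescopic projective methods for parabolic differential equations. J. Comput. Phys. **187**, 95–109 (2003)
8. Goffin, J.-L.: On convergence rates of subgradient optimization methods. Math. Program. **13**, 329–347 (1977)
9. Grimmer, B.: Provably faster gradient descent via long steps. SIAM J. Optim. **34**, 2588–2608 (2024)
10. Hoai, P.T., Vinh, N.T., Chung, N.P.H.: A novel stepsize for gradient descent method. Oper. Res. Lett. **53**, 107072 (2024)
11. Malitsky, Y., Mishchenko, K.: Adaptive gradient descent without descent. In: Proceedings of the 37th International Conference on Machine Learning (2020)
12. Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata **38**, 211–227 (1991)
13. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
14. Ou, H., Themelis, A., Latafat, P.: An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936 (2026)
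15. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026)
16. Wu, Y., Zheng, W., Cai, Y., Luo, H.: Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764 (2026)
17. Yang, J., Liu, H.: The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. Optim. Lett. **14**, 1803–1816 (2020)
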